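# H∞ Adaptive Filtering with Unknown Future Inputs: Near-Optimal Linear Filters under Drift Have Minimal Order Θ(n log²(1/ε))

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal H∞ level of an adaptive filtering problem depends on the whole input sequence, so H∞ filters are usually designed from an a priori bound on it. We remove the need for such a bound. For n drifting weights and any 0 < ε ≤ 1, we give a recursive linear filter whose H∞ norm is within a factor 1+ε of the optimum, for every input sequence and at every horizon. It uses no future inputs, no input bound and no excitation condition, and its order is O(n log²(2/ε)). For output prediction with nonzero drift and small ε, this order is necessary for linear filters, up to an absolute constant. It is also necessary for nonlinear filters with continuous state when, in addition, ε ≤ n⁻¹⁰.

## 1. INTRODUCTION

An H∞ estimator limits the energy gain from disturbances to errors without any statistical assumption. Hassibi, Sayed and Kailath [2] showed that LMS is optimal in this sense. Hassibi and Kailath [1] then treated weight prediction, windowed data and drifting weights. In these problems the optimal level depends on inputs that have not yet arrived, so their filters are run at a level fixed in advance. For drifting weights, Theorem 5 of [1] uses the level $\gamma^2=1+q\bar h$, where $q$ weights the drift and $\bar h=\sup_j|h_j|^2$.

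Later work on drift compares particular filters or treats the level as a design parameter [3, 4]. The Kalman filter needs no level, and its output prediction gain is at most $1+\sqrt{\bar r}$, where $\bar r$ is the largest innovations variance [5]. By Theorem 1 below this is at most $1+\sqrt{1+\gamma^2}$ when the optimal level is $\gamma$. Filters that choose a new level at each step appear in [6, 7]. We know of no earlier filter of fixed order that is guaranteed to come arbitrarily close to the optimal level for all inputs and horizons.

In this paper we construct such a filter and determine its minimal order up to a constant. Without a limit on memory, the optimal level can be met exactly in real time. This preliminary fact is a form of Arveson's distance formula [8], proved by Parrott's one-step completion [9], and we claim no novelty for it. The new results are the matching bounds on the order in Theorems 2 and 3.

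The recursion at a single level is the standard one [10]. A squared logarithm is familiar from Newman's rational approximation of $|x|$ [11] and from the approximation of a fixed long-memory kernel [12, 13]. Our use of geometrically graded nodes comes from that tradition. Here the function being approximated is the dependence of a Riccati recursion on its level.

## 2. ROBUSTNESS WITH UNKNOWN INPUTS

All quantities are real. The weights $x_j\in\mathbb R^n$, data $d_j$ and targets $z_j$ obey

$$x_{j+1}=x_j+\sqrt q\,u_j,\qquad d_j=h_j^Tx_j+v_j,\qquad z_j=L_jx_j. \tag{1}$$

Here $q\ge0$, the disturbances $x_0,u_j,v_j$ are unknown, and $L_j$ has at most $n$ rows. We call the pairs $(h_j,L_j)$ the *inputs*. The initial guess of $x_0$ is taken to be zero. A filter $\mathcal F$ forms a prediction $\hat z_j$ from $d_0,\dots,d_{j-1}$. For a given $\mu>0$, put

$$D_i=\mu^{-1}|x_0|^2+\sum_{j<i}\big(|u_j|^2+v_j^2\big),\qquad E_i=\sum_{j<i}|z_j-\hat z_j|^2 .$$

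**Definition 1 (The H∞ Norm)** $\|T_i(\mathcal F)\|_\infty^2$ is the least $c$ such that $E_{i+1}\le cD_i$ for all disturbances. The *optimal level* $\gamma_i$ is the infimum of $\|T_i(\mathcal F)\|_\infty$ over all filters, linear or not, designed with knowledge of $i$ and of all the inputs.

The choice $L_j=h_j^T$ is output prediction. It gives Problem 5 of [1] when $q>0$, and Problem 1 of [1] when $q=0$. The choice $L_j=I$, $q=0$ is weight prediction, Problem 2 of [1]. The exponential window of Problem 3 of [1] results from taking $q=0$ and multiplying $h_j,L_j,d_j$ by $\lambda^{-j/2}$.

### 2.1. Problem Formulations

A filter is *real-time* if $\hat z_i$ uses only the inputs up to time $i$ and the data before time $i$.

**Problem 1 (Real-Time Optimality)** Find a real-time filter with $\|T_i(\mathcal F)\|_\infty=\gamma_i$ for every input sequence and every $i$.

A recursive filter must also compress its data.

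**Definition 2 (Order)** A real-time filter has *order at most $r$* if there are states $\sigma_i\in\mathbb R^r$, determined by the inputs and data before time $i$, such that $\hat z_i$ is determined by $\sigma_i$ and the inputs up to time $i$. The state is *linear*, or *continuous*, if $\sigma_i$ is a linear, or continuous, function of the data for fixed inputs.

This definition does not charge for remembering the inputs, which only strengthens a lower bound. For our own filter we shall count all storage.

**Problem 2 (Minimal Order)** Given $\varepsilon>0$, find the least order of a real-time filter such that

$$\|T_i(\mathcal F)\|_\infty\le(1+\varepsilon)\gamma_i\quad\text{for every input sequence and every } i. \tag{2}$$

### 2.2. Solutions

Once the data are fixed, so are the predictions, and $v_j=d_j-h_j^Tx_j$. Then $D_i$, $E_i$ and $E_{i+1}$ are quadratic polynomials in $\omega=(x_0,u_0,\dots,u_{i-1})$. The quadratic parts of $D_i$ and $E_{i+1}$ are

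$$D_i^0=\mu^{-1}|x_0|^2+\sum_{j<i}\big(|u_j|^2+(h_j^Tx_j)^2\big),\qquad E_{i+1}^0=\sum_{j\le i}|L_jx_j|^2 .$$

Define $g_{-1}=0$ and

$$g_i=\max_{k\le i}\ \max_{\omega\ne0}\ E^0_{k+1}/D^0_k. \tag{3}$$

**Theorem 1 (Solution to Problem 1)** We have $\gamma_i^2=g_i$. A linear real-time filter that attains $\gamma_i$ for all $i$ is $\hat z_i=L_ix_i(\omega^*)$, where $\omega^*$ is the minimizer of $g_iD_i-E_i$ of least norm.

Note that (3) shows that the bound $1+q\bar h$ of [1] needs further hypotheses on the inputs. Consider output prediction with $n=2$, $h_j=e_1$ for $j<i$, and $h_i=e_2$. Then $\bar h=1$, but moving only the second weight gives $\gamma_i^2\ge\mu+iq$. Whenever an a priori bound is valid, the filter of Theorem 1 meets it without being told of it.

For $q=0$ the minimization is explicit.

**Corollary 1 (Constant Weights)** If $q=0$, the filter of Theorem 1 has order at most $2n$. With $\dagger$ denoting the pseudoinverse, it is

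$$\hat z_i=L_i\Big[g_i\Big(\mu^{-1}I+\sum_{j<i}h_jh_j^T\Big)-\sum_{j<i}L_j^TL_j\Big]^{\dagger}\Big[g_i\sum_{j<i}h_jd_j-\sum_{j<i}L_j^T\hat z_j\Big].$$

### 2.3. General Time-Variation

For $q>0$, the filter of Theorem 1 revisits all the data whenever $g_i$ increases. To avoid this we run a bank of recursions at higher levels, all driven by the predictions actually made, and we interpolate between them. Fix $0<\varepsilon\le1$ and put

$$\kappa=\varepsilon/4,\qquad \delta=(\kappa/9)^8,\qquad p=\lceil\log_3(1/\delta)\rceil .$$

*Pairs.* A pair $(S,s)$ consists of a symmetric $n\times n$ matrix and an $n$-vector. Its update at level $c$ is

$$S'=S-L_i^TL_i+c\,h_ih_i^T,\qquad s'=s-L_i^T\hat z_i+c\,h_id_i,\qquad (S,s)\leftarrow\Big(I+\frac qcS'\Big)^{-1}(S',s'). \tag{4}$$

The *Kalman pair* $(S^K,s^K)$ starts at $(\mu^{-1}I,0)$ and is updated by (4) with $c=1$ and $L_i$ replaced by $0$.

*Tiles.* For $b>0$, a *$b$-tile* is a maximal dyadic interval $[k\ell,(k+1)\ell)$, with $\ell\in2^{\mathbb Z}$ and $k\in\mathbb Z$, such that $k\ell\ge b+\ell$. We call $k$ its *index*. The $b$-tiles partition $(b,\infty)$. A tile is *stored* if it meets $[(1+2\kappa)b,\,b/\delta]$. A stored tile holds one pair $(S_\nu,s_\nu)$ at each of the levels

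$$c_\nu=\big(k+\tfrac12+\tfrac12\cos\theta_\nu\big)\ell,\qquad \theta_\nu=\frac{(2\nu-1)\pi}{4p},\qquad 1\le\nu\le2p .$$

When $b=0$ no tiles are stored.

*Read-out.* Let $c>0$ and $c\ge(1+2\kappa)b$. If $c$ is in no stored tile, the read-out at $c$ is $c\,(S^K,s^K)$. If $c=(k+\frac12+\frac12\cos\theta)\ell$ is in a stored tile, the read-out is $\sum_\nu w_\nu(S_\nu,s_\nu)$, with the de la Vallée Poussin weights

$$w_\nu=\frac{W(\theta-\theta_\nu)+W(\theta+\theta_\nu)}{4p},\qquad W(\theta)=1+2\sum_{j=1}^{2p-1}\min\Big(1,2-\frac jp\Big)\cos j\theta. \tag{5}$$

At time $i$, a pair *passes* if $S\succ L_i^TL_i$, and otherwise it *fails*. A level passes or fails according to its read-out.

*The filter.* Start with $b=0$ and no active pair. At each time $i$, do the following.

1. If the active pair passes, or if $b=0$ and $L_i=0$, go to step 4.
2. Let $\tau=\lambda_{\max}(L_i(S^K)^{-1}L_i^T)$, $c^-=\max\{(1+2\kappa)b,\tau/2\}$ and $c^+=2(b+\tau)$. If $c^-$ passes, put $c^*=c^-$. Otherwise bisect, keeping a failing lower end and a passing upper end, until $c^+\le(1+\kappa)c^-$, and put $c^*=c^+$.
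3. Make the read-out at $c^*$ the active pair $(S^*,s^*)$, and let $b'=(1+\kappa)c^*$. For each $b'$-tile that is to be stored, keep its pairs if it is stored already, and otherwise fill it with read-outs from the old bank. Discard the other tiles and set $b=b'$.
4. Predict $\hat z_i=L_i(S^*)^{-1}s^*$, or $\hat z_i=0$ if $b=0$. On receiving $d_i$, update the Kalman pair, the active pair at level $c^*$, and each stored pair at its own level.

**Theorem 2 (Solution to Problem 2: Sufficiency)** Let $\mu>0$, $q\ge0$ and $0<\varepsilon\le1$. The filter above is linear and real-time. For every input sequence, the value of $b$ after time $i$ satisfies

$$\|T_i(\mathcal F)\|_\infty^2\le b\le(1+\varepsilon)^2\gamma_i^2. \tag{6}$$

With $\Lambda=\ln(2/\varepsilon)$, the filter has order $O(n\Lambda^2)$, stores $O(n^2\Lambda^2)$ real numbers in all, and uses $O(n^3\Lambda^2+n^2\Lambda^3)$ operations per step. The implied constants are absolute.

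Operations are exact real operations, including elementary functions and rounding to integers. Note that (6) also provides a running certificate of robustness. The next theorem shows that the order cannot be reduced.

**Theorem 3 (Solution to Problem 2: Necessity)** Consider output prediction with any $n\ge1$, $\mu>0$ and $q>0$. Let $0<\varepsilon\le e^{-250}$, and suppose that a real-time filter of order at most $r$ satisfies (2). If its state is linear, then

$$r\ge10^{-4}\,n\ln^2(1/\varepsilon). \tag{7}$$

The same bound holds if its state is continuous and $\varepsilon\le n^{-10}$. Both statements remain true if (2) is required only for inputs with $|h_j|^2\le\bar h$, for any fixed $\bar h>0$.

**Corollary 2 (The Cost of Drift)** For output prediction with $q>0$ and $\varepsilon\le e^{-250}$, the least order in Problem 2 among filters with linear state is $\Theta(n\log^2(1/\varepsilon))$, uniformly in $n,\mu,q$. For this problem, no filter of finite order with continuous state solves Problem 1.

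By contrast, order $2n$ gives exact optimality when $q=0$.

## 3. PROOFS

### 3.1. Proof of Theorem 1

Fix $k\le i$ and $\omega=(x_0,u_0,\dots,u_{k-1})$. Apply the disturbance $\theta\omega$, choose $v_0,\dots,v_{k-1}$ so that $d_0=\dots=d_{k-1}=0$, and set all later disturbances to zero. The predictions up to time $k$ do not depend on $\theta$. Hence $D_i=\theta^2D_k^0$ and $E_{i+1}\ge\theta^2E^0_{k+1}-O(|\theta|)$. Letting $\theta\to\infty$ gives $\gamma_i^2\ge g_i$.

Conversely, fix the data and suppose that $g_iD_i-E_i\ge0$ for all $\omega$, as is true for $i=0$. A nonnegative quadratic polynomial has a minimizer, and the one of least norm, $\omega^*$, is linear in the coefficients of the linear term. With $\hat z_i=L_ix_i(\omega^*)$, the polynomial

$$g_iD_i-E_{i+1}=(g_iD_i-E_i)-|L_ix_i-\hat z_i|^2$$

is stationary and nonnegative at $\omega^*$. Its quadratic part is positive semidefinite by (3), so it is nonnegative everywhere. Thus $\|T_i\|_\infty^2\le g_i$. Since $g_{i+1}D_{i+1}\ge g_iD_i$, the induction continues. ∎

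### 3.2. Proof of Theorem 2

Fix the inputs and the data. For $c>0$ define

$$V_i(c;x)=\inf\{cD_i-E_i:\ x_i=x\}\in[-\infty,\infty),\qquad K_i(x)=\min\{D_i:\ x_i=x\}.$$

The function $V_i$ is nondecreasing in $c$. Call a function $Q$ *$\eta$-accurate at level $c$* (and time $i$) if

$$V_i((1-\eta)c;x)\le Q(x)\le V_i((1+\eta)c;x)\quad\text{for all }x .$$

We measure errors in the level because such errors do not grow with time. Put

$$(\mathcal R_cQ)(x)=\inf_{\xi+\sqrt q\,u=x}\Big[Q(\xi)-|L_i\xi-\hat z_i|^2+c(d_i-h_i^T\xi)^2+c|u|^2\Big].$$

If $Q(x)=x^TSx-2s^Tx+\text{const}$ and $S\succ L_i^TL_i$, completing the square shows that $\mathcal R_cQ$ is the quadratic whose pair is given by (4). For the analysis we therefore attach a constant term to each pair and carry it through all updates and read-outs. The Kalman pair then represents $K_i$.

**Lemma 1**

(a) If $Q$ is $\eta$-accurate at level $c$ and time $i$, then $\mathcal R_cQ$ is $\eta$-accurate at level $c$ and time $i+1$.

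(b) For each $x$ there are numbers $\beta_l$ and $\lambda_l\in[0,g_{i-1}]$ such that, for all $c>g_{i-1}$,

$$V_i(c;x)=cK_i(x)-\beta_0-\sum_{l\ge1}\frac{\beta_l^2}{c-\lambda_l}.$$

(c) If a quadratic $Q$ is $\eta$-accurate at level $c$ and $(1-\eta)c>g_i$, then its pair passes.

*Proof.* (a) We have $V_{i+1}(c;\cdot)=\mathcal R_cV_i(c;\cdot)$, and $\mathcal R_cQ$ is nondecreasing in both $Q$ and $c$.

(b) On the affine space $\{x_i=x\}$, take the minimizer of $D_i$ as origin and diagonalize the two quadratic parts simultaneously. In the resulting coordinates,

$$D_i=K_i(x)+\sum_l t_l^2,\qquad E_i=\beta_0+\sum_l(\lambda_lt_l^2+2\beta_lt_l).$$

Here $0\le\lambda_l\le g_{i-1}$, because $0\le E_i^0\le g_{i-1}D_i^0$. Now minimize over each $t_l$.

(c) By (3), the polynomial $(1-\eta)cD_i-E_i-|L_ix_i|^2$ has a positive definite quadratic part. Hence $Q(x)-|L_ix|^2\ge\alpha|x|^2-C$ for some $\alpha>0$ and $C$. ∎

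The dyadic parent of a $b$-tile violates the defining inequality, so

$$b+\ell\le k\ell<b+3\ell .$$

Thus $k\ge2$, and there are at most two tiles of each length. A stored tile also has $(k+1)\ell>(1+2\kappa)b$ and $k\ell\le b/\delta$. Therefore

$$\kappa b/2<\ell\le b/\delta,\qquad k<3+2/\kappa\le3/\kappa. \tag{8}$$

In particular $\delta(2k)^7\le\kappa/9$. Every point $t$ of a stored tile satisfies $t\le\frac32k\ell\le9\ell/(2\kappa)$, and so

$$\delta(2k)^7\,t\le\ell/2. \tag{9}$$

**Lemma 2** Suppose that $g_{i-1}\le b$, that $E_i\le bD_i$ for all $\omega$, and that the quadratics in each stored tile of index $k$ are $\delta k^7$-accurate. Then a read-out from the Kalman pair is $\delta$-accurate, and a read-out from a tile of index $k$ is $\delta(2k)^7$-accurate. In particular, every read-out is $\kappa$-accurate.

*Proof.* Since $0\le E_i\le bD_i$, we have $V_i(c;\cdot)\le cK_i\le V_i(c+b;\cdot)$. The Kalman pair is used only when $b\le\delta c$, which proves the first claim.

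The kernel in (5) is $W=2F_{2p}-F_p$, where $F_j$ is the Fejér kernel of degree $j-1$, which is nonnegative and has mean one. Averaging over the $4p$ equally spaced points $\pm\theta_\nu$ is exact for trigonometric polynomials of degree less than $4p$. Hence $\sum|w_\nu|\le3$, and $\sum w_\nu P(c_\nu)=P(c)$ for every polynomial $P$ of degree at most $p$.

Write the tile as $[a,a+\ell)$ and put $\eta=\delta k^7$. Fix $x$ and let $\varphi(t)=V_i(t;x)$. Let $J=[a-\ell/2,\,a+3\ell/2]$ and $M=\min_J\varphi'$. By Lemma 1(b),

$$\varphi'(t)=K_i(x)+\sum_{l\ge1}\frac{\beta_l^2}{(t-\lambda_l)^2},\qquad \lambda_l\le b\le a-\ell .$$

Each $t-\lambda_l$ varies by a factor of at most 5 on $J$, so $0\le M\le\varphi'\le25M$ there. By (9), all the perturbed levels used below lie in $J$. The stored quadratics $Q_\nu$ therefore satisfy

$$|Q_\nu(x)-\varphi(c_\nu)|\le25M\eta c_\nu\le37.5\,\eta aM .$$

Expand $1/(t-\lambda_l)$ to degree $p$ about the midpoint $t_0$ of the tile. On the tile, the remainder has modulus

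$$\frac{|t-t_0|^{p+1}}{(t_0-\lambda_l)^{p+1}(t-\lambda_l)}\le\frac{3^{-p}\,\ell/2}{(a-\lambda_l)^2}.$$

So on the tile $\varphi$ differs from a polynomial of degree at most $p$ by at most $\delta(\ell/2)\varphi'(a)\le\frac{25}4\delta aM$. Since $\delta\le\eta/128$,

$$\Big|\sum_\nu w_\nu Q_\nu(x)-\varphi(c)\Big|\le(112.5\,\eta+25\,\delta)\,aM\le128\,\eta cM .$$

As $\varphi'\ge M$ on $J$, the read-out lies between $\varphi((1-128\eta)c)$ and $\varphi((1+128\eta)c)$. Finally, $128\eta=\delta(2k)^7$. ∎

We now show by induction that the following hold at the start of time $i$.

- **(I1)** $E_i\le bD_i$ for all $\omega$, and $g_{i-1}\le b\le(1+\varepsilon)^2g_{i-1}$.
- **(I2)** The quadratics in each stored tile of index $k$ are $\delta k^7$-accurate.
- **(I3)** If $b>0$, the active quadratic $Q^*$ is nonnegative and $\kappa$-accurate at level $c^*=b/(1+\kappa)$.

They are trivial for $i=0$.

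*The search is well defined.* A read-out $Q$ at level $c$ has $(1-\kappa)c\ge b$. Lemma 2 and (I1) give

$$0\le((1-\kappa)c-b)K_i\le Q\le(1+\kappa)cK_i. \tag{10}$$

Moreover, $tS^K\succ L_i^TL_i$ exactly when $t>\tau$. In step 2 we have $b+\tau>0$. Comparing quadratic parts in (10) shows that $2(b+\tau)$ passes, and that $c^-$ fails if it equals $\tau/2$. Initially $c^+/c^-\le6$, so the bisection takes $O(\Lambda)$ steps. It does not require passing to be monotone in $c$.

*The new level is not too large.* By Lemma 1(c), a failing $\kappa$-accurate pair at level $c$ implies $g_i\ge(1-\kappa)c$. If bisection is used, it follows that $b'\le(1+\kappa)^2g_i/(1-\kappa)$. Otherwise $c^*=(1+2\kappa)b$, and the old active pair failed at level $b/(1+\kappa)$. In both cases

$$b'\le\frac{(1+\kappa)^2(1+2\kappa)}{1-\kappa}\,g_i\le e^{4\varepsilon/3}g_i\le(1+\varepsilon)^2g_i .$$

If the level is not raised, then $b\le(1+\varepsilon)^2g_i$ by (I1).

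*Step 3 preserves (I2) and (I3).* The new active quadratic is $\kappa$-accurate by Lemma 2 and nonnegative by (10). Since $b'\ge(1+2\kappa)b$, every $b'$-tile lies in a $b$-tile, and read-outs are defined on it. A newly filled tile either uses the Kalman pair or lies strictly inside a stored tile of index $k$. In the latter case its own index is at least $2k$. Lemma 2 gives (I2) in both cases.

*Prediction and update.* If $b=0$ in step 4, all errors so far vanish and $g_i=0$. Otherwise the active pair passes. With $\hat x=(S^*)^{-1}s^*$,

$$Q^*(x)-|L_ix-\hat z_i|^2=Q^*(\hat x)+(x-\hat x)^T(S^*-L_i^TL_i)(x-\hat x)\ge0. \tag{11}$$

Since $Q^*\le V_i(b;\cdot)$, we obtain $E_{i+1}\le bD_i$ for all $\omega$. Taking quadratic parts, and using $g_{i-1}\le b$, gives $g_i\le b$. This proves (I1) at time $i+1$. By (11) and Lemma 1(a), $\mathcal R_{c^*}Q^*$ satisfies (I3).

For a stored pair, (9) gives $(1-\delta k^7)c_\nu\ge k\ell-\ell/2>b\ge g_i$. The pair therefore passes by Lemma 1(c). So (4) implements $\mathcal R_{c_\nu}$, and (I2) persists by Lemma 1(a). The induction is complete.

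All matrices, levels and tests depend only on the inputs. Hence $b$ does not depend on the data, the filter is linear, and (6) follows from Theorem 1.

By (8) there are $O(\Lambda)$ stored tiles, each with $2p=O(\Lambda)$ pairs. The vectors of all the pairs form the state. An update costs $O(n^3)$. A read-out costs $O(n^2\Lambda)$, using the closed form of the Fejér kernel. Each step needs $O(\Lambda^2)$ updates and at most $O(\Lambda^2)$ read-outs. ∎

### 3.3. Proof of Theorem 3

We first build inputs on which any nearly optimal filter is almost determined. One further input can then raise the optimal level by any of many amounts. Each amount forces the filter to recall a different exponential average of its data. Put

$$N=\Big\lfloor\frac{\ln(1/\varepsilon)}{50}\Big\rfloor\ge5,\qquad m=256^N,\qquad a=\frac1m,\qquad c_0=1+a .$$

**The inputs.** Let $\Delta>n$ be a large integer, and let $\alpha=\sqrt{a/(q\Delta)}$. For $1\le k\le n$ and $0\le l<m$, the input at time $(m+1+l)\Delta+k$ is $\alpha e_k$. Write $\xi_{k,l}$, $d_{k,l}$ and $\hat z_{k,l}$ for the noise-free output, the datum and the prediction at that time. All other inputs before $i_*=(2m+1)\Delta$ are zero, and we take the data at those times to be zero.

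At time $i_*$ we apply a *probe* $t\alpha e_k$, with $0<t^2\le2m$. Write $\xi_{k,m}=\alpha e_k^Tx_{i_*}$, and let $\hat z_{k,m}$ be the prediction for the probe. The state $\sigma_{i_*}$ and the earlier predictions do not depend on the probe. All inputs satisfy $|h_j|^2\le2/(q\Delta)$, which is at most $\bar h$ for large $\Delta$.

The least value of $\mu^{-1}|x_0|^2+\sum|u_j|^2$ that produces given values $\xi_{k,l}$ is

$$\sum_k\Big[\frac{\xi_{k,0}^2}{a_{k,0}}+\sum_{l\ge1}\frac{(\xi_{k,l}-\xi_{k,l-1})^2}{a_{k,l}}\Big],$$

where $a_{k,0}=\alpha^2(\mu+q(m+1)\Delta+qk)$, $a_{k,l}=a$ for $0<l<m$, and $a_{k,m}=a(1-k/\Delta)$. At an earlier horizon, the sum is restricted to the samples reached by then. As $\Delta\to\infty$, we have $a_{k,0}\to c_0$ and $a_{k,m}\to a$. Fix $\Delta$ so that all these numbers are within a factor $1+\varepsilon$ of their limits. For a scalar sequence $\xi$, define

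$$A_j(\xi)=\frac{\xi_0^2}{c_0}+\sum_{l=1}^j\Big[\frac{(\xi_l-\xi_{l-1})^2}{a}+\xi_{l-1}^2\Big].$$

Then $(1+\varepsilon)D_i^0$ is at least the sum over $k$ of $A_j(\xi_{k,\cdot})$, where $j$ is the last sample of coordinate $k$ reached by time $i$.

**The optimal levels.** The Cauchy–Schwarz inequality gives $\xi_l^2\le c_0[(\xi_l-\xi_{l-1})^2/a+\xi_{l-1}^2]$. Hence

$$\sum_{l\le j}\xi_l^2\le c_0A_j(\xi),\qquad\text{with equality for }\xi_l=c_0^l. \tag{12}$$

By (3), $\gamma_i^2\le(1+\varepsilon)c_0$ for $i<i_*$.

Next take any $\rho$ with

$$m^{-3/4}\le1-\rho\le\tfrac12m^{-1/2}, \tag{13}$$

and define $c$ by $1-1/c=m(1-\rho)^2/\rho$. Then $c_0\le c\le2$ and $c\rho-1\ge(1-\rho)(m^{1/4}-1)$. Therefore

$$\rho(c\rho-1)\ge1/m,\qquad \rho^m\le e^{-4^N}. \tag{14}$$

Set

$$y_l=\rho^{m-l}+B\rho^{m+l},\qquad B=\frac{\rho(1-c_0\rho)}{c_0-\rho}\in[0,1],\qquad t^2=\frac ca\Big(1-\frac{y_{m-1}}{y_m}\Big).$$

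Then $0<y_l\le2$ for $0\le l\le m$, and $0<t^2\le2m$. Also $y_{l+1}+y_{l-1}=(2+a(1-1/c))y_l$ and $y_0=c_0y_{-1}$. Comparing coefficients gives

$$cA_m(\xi)-\sum_{l<m}\xi_l^2-t^2\xi_m^2=\frac ca\sum_{l=1}^my_ly_{l-1}\Big(\frac{\xi_l}{y_l}-\frac{\xi_{l-1}}{y_{l-1}}\Big)^2. \tag{15}$$

The right side is nonnegative and vanishes at $\xi=y$. Apply (15) to the probed coordinate and (12) to the others. For this probe we obtain $\gamma_{i_*}^2\le(1+\varepsilon)c$.

**The predictions are almost determined.** Fix data $d=(d_{k,l})$ with $|d|\le1$, and fix a coordinate $k$. We treat two cases together.

- For $j<m$, take $c=c_0$ and $y_l=\zeta_l=c_0^l$, $0\le l\le j$.
- For $j=m$, take $c,y,t$ as in (15), and $\zeta=(y_0,\dots,y_{m-1},ty_m)$.

In both cases $|\zeta|^2=cA_j(y)$. Let $i$ be the time of sample $(k,j)$, and put

$$Y=\sum_{l<j}y_ld_{k,l},\qquad Z=\sum_{l\le j}\zeta_l\hat z_{k,l}.$$

For $\theta\in\mathbb R$, let coordinate $k$ follow the path of least energy with $\xi_{k,l}=\theta y_l$ for $l\le j$. Keep the other coordinates at zero, and choose the noise so that the data equal $d$. Then

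$$D_i\le(1+\varepsilon)\big(\theta^2A_j(y)-2\theta Y+1\big),\qquad E_{i+1}\ge\theta^2|\zeta|^2-2\theta Z .$$

By (2), $E_{i+1}\le(1+\varepsilon)^3cD_i$. Writing $1+\varepsilon'=(1+\varepsilon)^4$, we obtain

$$\varepsilon'|\zeta|^2\theta^2-2\theta\big((1+\varepsilon')cY-Z\big)+(1+\varepsilon')c\ge0\quad\text{for all }\theta .$$

The discriminant is nonpositive, and $|Y|\le\sqrt{A_j(y)}=|\zeta|/\sqrt c$. Hence

$$|Z-cY|\le\big(\sqrt{\varepsilon'(1+\varepsilon')}+\varepsilon'\big)\sqrt c\,|\zeta|\le5\sqrt\varepsilon\,|\zeta|. \tag{16}$$

In the first case $|\zeta|\le c_0^j\sqrt m$. Subtract the expressions $Z-cY$ for $j$ and $j-1$, and divide by $c_0^j$. With $d_{k,-1}=0$, this gives

$$|\hat z_{k,j}-d_{k,j-1}|\le10\sqrt{\varepsilon m},\qquad 0\le j<m. \tag{17}$$

From now on let $d_{k,m-1}=0$ for all $k$. Put $d^{(k)}=(d_{k,l})_{l=0}^{m-2}$ and $f_\rho=(\rho^{m-2-l})_{l=0}^{m-2}$. In the second case $|\zeta|\le4\sqrt m$, and

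$$cy_l-y_{l+1}=(c\rho-1)\rho^{m-1-l}+B(c-\rho)\rho^{m+l}.$$

Substituting (17) into (16) and using (14), we find

$$\big|ty_m\hat z_{k,m}-\rho(c\rho-1)\langle f_\rho,d^{(k)}\rangle\big|\le40m^{3/2}\sqrt\varepsilon+2\sqrt m\,e^{-4^N}.$$

Suppose that $d$ and $-d$ produce the same state $\sigma_{i_*}$. They then produce the same prediction for every probe. Subtracting the last inequality for $d$ and for $-d$ gives, for every $k$ and every $\rho$ in (13),

$$|\langle f_\rho,d^{(k)}\rangle|\le40m^{5/2}\sqrt\varepsilon+2m^{3/2}e^{-4^N}\le e^{-10N}. \tag{18}$$

Here we used (14), $m^{5/2}\le e^{14N}$, $\sqrt\varepsilon\le e^{-25N}$ and $N\ge5$.

**Many averages are independent.** For $1\le\nu\le N^2$, let

$$\chi_\nu=\tfrac14\,16^{-N}e^{-\nu/N},\qquad \rho_\nu=\frac{1-\chi_\nu}{1+\chi_\nu}.$$

These satisfy (13). Consider the Blaschke product

$$G_\nu(w)=\prod_{\nu'\ne\nu}\frac{w-\rho_{\nu'}}{1-\rho_{\nu'}w}.$$

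It has modulus one on the unit circle, so its Taylor coefficients form a unit vector in $\ell^2$. The inner product of this vector with $(\rho^j)_{j\ge0}$ is $G_\nu(\rho)$. This vanishes at every $\rho_{\nu'}$ with $\nu'\ne\nu$, while

$$|G_\nu(\rho_\nu)|=\prod_{\nu'\ne\nu}\tanh\frac{|\nu-\nu'|}{2N}\ge\exp\Big(-2\int_0^\infty\ln\coth\frac u{2N}\,du\Big)=e^{-\pi^2N/2}\ge e^{-5N}.$$

For any $\beta\in\mathbb R^{N^2}$, the sequence $(\sum_\nu\beta_\nu\rho_\nu^j)_{j\ge0}$ therefore has norm at least $e^{-5N}|\beta|/N$. By (13) and (14), its part with $j\ge m-1$ has norm at most $2N\sqrt m\,e^{-4^N}|\beta|$. Hence $|\sum_\nu\beta_\nu f_{\rho_\nu}|\ge e^{-6N}|\beta|$.

Let $X$ be the space of data for which every $d^{(k)}$ lies in the span of the $f_{\rho_\nu}$. Then $\dim X=nN^2$, and

$$\sum_{k,\nu}\langle f_{\rho_\nu},d^{(k)}\rangle^2\ge e^{-12N}|d|^2\qquad(d\in X). \tag{19}$$

**Counting dimensions.** Suppose the state is linear, and let $X_0$ be the kernel of $d\mapsto\sigma_{i_*}$ in $X$. By (18), each of the $nN^2$ functionals in (19) has norm at most $e^{-10N}$ on $X_0$. Summing (19) over an orthonormal basis of $X_0$ gives

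$$e^{-12N}\dim X_0\le nN^2e^{-20N}.$$

Thus $r\ge\dim X-\dim X_0\ge nN^2/2$. Since $N\ge\ln(1/\varepsilon)/60$, this proves (7).

Suppose instead that the state is continuous, $\varepsilon\le n^{-10}$ and $r<nN^2$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^R$ to $\mathbb R^r$, with $r<R$, identifies some antipodal pair. So some unit vector $d\in X$ produces the same state as $-d$. Then (18) and (19) give

$$n\ge e^{8N}/N^2>e^{7N}>\varepsilon^{-1/10},$$

a contradiction. Hence $r\ge nN^2$, and (7) follows. ∎

## 4. CONCLUSION

An H∞ adaptive filter needs no prior knowledge of its inputs to be nearly optimal for the inputs it actually receives. With constant weights, exact optimality costs order at most $2n$. For output prediction with drifting weights, a factor $1+\varepsilon$ costs order $\Theta(n\log^2(1/\varepsilon))$ among filters with linear state, for small $\varepsilon$.

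Our constants are large and have not been optimized, and we have not studied finite precision or the sliding window of [1]. The best constant in Corollary 2 remains open, as does the order needed by nonlinear filters when $n>\varepsilon^{-1/10}$.
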